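\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate,1]{label={\roman*)}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ql}{\underline{q}}
\newcommand{\qu}{\overline{q}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{Costly Sequential Information Acquisition before a Reversible Decision:\\ the Substitution Law between Reversibility and Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}
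\maketitle

\begin{abstract}
A decision maker (DM) learns about a new product, at a cost, before choosing between it and a product of known value. Does the right to return the new product make her decide sooner? At a fixed prior, or when exploration is measured by the length of a belief interval, the answer can be no. We prove that it is yes once the move in her break-even belief is taken out.

With two possible values, a DM who may return the product stops no later, on almost every signal path, than a DM who may not and who starts at the same signed log-odds distance from her own break-even belief. This holds for every L\'evy signal that stays freely available after the purchase, provided that the flow cost $C(q)$ divided by the belief $q$ is non-increasing. The cost condition is also necessary for the law to hold for all parameter values. For a Gaussian signal and a concave cost, a version of the law covers every convex downstream payoff between the no-return and full-information payoffs. If the value is revealed at an exponential time after the purchase and the cost is concave, a pathwise comparison with a reweighted prior holds for arbitrary priors and arbitrary earlier information. Finally, consider the undiscounted model with a Gaussian signal, a constant cost, a normal prior and revelation after the purchase. There the width of the exploration band is non-decreasing in the fee at every time, and returns make decision times stochastically shorter in every population that is symmetric and unimodal around indifference.
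\end{abstract}

\section{Introduction}
This paper determines in what sense the possibility of reversing a decision shortens the learning that precedes it.

\paragraph{Motivation.} A firm that can roll back a new technology, a regulator who can withdraw an approval and a shopper who can send back an order all have less to lose from a mistake. One expects them to spend less time on evaluation. Xu, Zariphopoulou and Zhang \cite{XZZ} built a nested stopping model in which this can be examined. Among their main findings are that a return option reduces exploration and that a smaller fee brings the first choice forward. These two findings rest on limiting cases and a numerical experiment.

The difficulty is that a return option does two things. It changes the stakes of the choice, and it lowers the belief at which the new product breaks even. Because of the second effect, a pessimist who would have walked away may begin to explore. The length of the interval of exploring beliefs, which measures effort in \cite{XZZ}, can also increase. The expected substitution between flexibility and information therefore needs a different formulation.

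\paragraph{Modeling framework.} A DM chooses between product $A$, of known value $\mu$, and product $B$, of unknown value $\Theta$. She pays to observe signals until she chooses. If she takes $B$, she goes on learning and may later exchange it for $A$ at a fee $R$. The value of this second problem is the obstacle in the first. In \cite{XZZ}, $\Theta$ has two values and the first signal is Gaussian. We also allow general signals and general priors.

\paragraph{Technical contribution.} We use three arguments, and none requires solving for the outer free boundaries. The first is a change of measure that moves the benefit of the option into the prior. What remains is an increase in the cost of waiting. The nested value is not linear in the belief, and we control the error through a supermartingale property of the option. The second argument transfers an exit rule from one problem to another by replacing the obstacle with two of its chords. The third treats time-dependent boundaries. It runs two independent DMs until their signal paths meet, and shows that a pessimist who ends up buying faces a stochastically better product than an optimist who ends up rejecting.

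\paragraph{Related Literature.} Work on irreversibility \cite{AF,JO} asks how the prospect of information affects the demand for flexibility. We ask the converse question. Besides \cite{XZZ}, the closest models are \cite{HLO}, on approval and withdrawal with two states and Brownian learning, and \cite{MP,Lyu}, on refunds for a buyer who can learn before buying. These three papers study regulation or pricing under a specified learning technology.

Whitmeyer \cite{Whit} shows that one decision problem makes all information more valuable than another, at every prior, exactly when the difference of their payoff functions is convex. The difference created by a return option is neither convex nor concave. Comparative statics of stopping times in the discount rate are developed in \cite{QS}. Sequential tests with normal and general priors are studied in \cite{Cher,FSS,EV}, where the decision is final.

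Several of our tools have earlier sources. That state-dependent payoffs can be absorbed into the prior is classical \cite{Rubin}. Replacing a convex payoff by two chords is the idea behind the V-shaped scoring rules of \cite{LHSW}. The meeting argument is in the spirit of Karlin and McGregor \cite{KM}. To our knowledge, the comparisons of decision times below are new.

\paragraph{Our Contributions.}
\begin{enumerate}
\item \emph{The substitution law} (Theorem \ref{thm:law}). Let $\Theta$ have two values and let $C(q)/q$ be non-increasing. A DM with a return option stops no later, path by path, than an irreversible DM at the same signed log-odds distance from break-even. The signal can be any L\'evy process that stays freely available after the purchase. The cost condition is sharp (Proposition \ref{prop:limits}).
\item \emph{Arbitrary priors and information} (Theorem \ref{thm:poisson}). Suppose that $\Theta$ is revealed at an exponential time after the purchase, and that the cost is concave in the posterior. Then a DM facing a lower fee stops no later than one who faces a higher fee and has an explicitly reweighted prior.
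\item \emph{The model of \cite{XZZ}} (Section \ref{sec:gauss}). With a concave cost, no admissible downstream problem produces an exploration interval wider in log-odds than the irreversible one. For both post-purchase signals of \cite{XZZ}, this width is non-decreasing in the fee, and at a fixed prior from which she explores, a DM who buys does so stochastically sooner when the fee is lower. With a constant cost, the monotonicity of the belief length observed in \cite{XZZ} is true if $\mu$ is at most the midpoint of the two values, and false in general.
\item \emph{General priors without reweighting} (Section \ref{sec:normal}). Take the undiscounted model with a Gaussian signal, a constant cost and revelation after the purchase. For every prior with exponential moments, a return option creates no more indecision at a given time than a suitable price cut. For normal priors this orders the band widths, and it orders decision times in symmetric unimodal populations.
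\end{enumerate}

Section \ref{sec:model} gives the model and a comparison principle. Section \ref{sec:law} proves the law for general signals. Sections \ref{sec:gauss} and \ref{sec:normal} treat a Gaussian signal, with two values and with general priors respectively. Section \ref{sec:concl} concludes. Two proofs are placed in the Electronic Companion.

\section{The decision making model and a comparison principle}\label{sec:model}

Let $\mu>0$, and let $\Theta$ be integrable with prior $\nu$. Before choosing, the DM observes a filtration $(\F_t)$ that satisfies the usual conditions, with $\F_0$ trivial. The law of the observations given $\Theta$ does not depend on the prior. She discounts at rate $\rho>0$ and pays an adapted flow cost $C_t\ge0$, with $\E\int_0^\infty e^{-\rho t}C_t\,dt<\infty$. Buying $B$ at time $t$ is worth $\mu+N_t$, where $N$ is adapted, right-continuous and of class (D). Her value is
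\begin{equation}\label{eq:V}
V=\sup_\tau\E\Big[-\int_0^\tau e^{-\rho t}C_t\,dt+e^{-\rho\tau}(\mu+N_\tau^+)\Big].
\end{equation}
Discounted terminal terms are zero on $\{\tau=\infty\}$. The gain from exploring from time $t$ until $\tau\ge t$, relative to choosing at $t$, is
\begin{equation}\label{eq:gain}
\Gamma_t(\tau)=\E\Big[e^{-\rho(\tau-t)}N_\tau^+-\int_t^\tau e^{-\rho(r-t)}(C_r+\rho\mu)\,dr\,\Big|\,\F_t\Big]-N_t^+ .
\end{equation}
Let $\Gamma_t\ge0$ be the right-continuous version of $\esssup_{\tau\ge t}\Gamma_t(\tau)$. The \emph{decision time} is
\[
\tau^*=\inf\{t\ge0:\Gamma_t=0\}.
\]
Whenever an optimal stopping time exists, $\tau^*$ is the smallest one; see \cite{EK,PS} for these standard facts.

\subsection{The nested problem}
After buying $B$, the DM receives the flow $\rho\Theta$ and observes a new signal for free. At any time she may exchange $B$ for the lump sum $\mu-R$, where $R\in(0,\infty]$. The case $R=\infty$ is the \emph{irreversible} problem, in which $N_t=\E[\Theta-\mu\mid\F_t]$.

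When $\Theta\in\{l,h\}$, with $0<l<\mu<h$, we write $q_t=\Pp[\Theta=h\mid\F_t]$ and
\[
m(q)=qh+(1-q)l,\qquad a=h-\mu,\qquad b=\mu-l,\qquad \hat p=\frac{b}{a+b},\qquad \logit q=\log\frac q{1-q}.
\]
Thus $\hat p$ is the break-even belief of the irreversible problem. With two values, the cost is always $C_t=C(q_t)$ for a continuous function $C:[0,1]\to[0,\infty)$. Two post-purchase signals are studied in \cite{XZZ}.

\paragraph{Case 1: Poisson signal.} The value $\Theta$ is revealed at an independent exponential time with rate $\lambda$. Beliefs do not move before then. So the DM either waits for the revelation or exchanges at once, and the latter is worse than choosing $A$. Since only $N^+$ matters, we may take $N_t=\E[g_R(\Theta)\mid\F_t]$, where
\begin{equation}\label{eq:gR}
g_R(\theta)=\frac{\rho(\theta-\mu)+\lambda\max(\theta-\mu,-R)}{\rho+\lambda}.
\end{equation}
This is valid for any prior. With two values, $N_t=U_R(q_t)-\mu$, where
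\[
U_R(q)=\mu+aq-b_R(1-q),\qquad b_R=\frac{\rho b+\lambda\min(b,R)}{\rho+\lambda}.
\]

\paragraph{Case 2: Gaussian signal.} Here $\Theta\in\{l,h\}$. The first signal is $Y_t=\Theta t+\sigma W_t$, and the second has the same form with volatility $\widetilde\sigma\in(0,\sigma]$. Then $N_t=U_R(q_t)-\mu$. By \cite[Section 4.2]{XZZ}, there are constants $\gamma>1$, independent of $R$, and $d_R\ge0$ such that
\begin{equation}\label{eq:UR}
U_R(q)=m(q)+d_R\,q^{1-\gamma}(1-q)^\gamma\qquad\text{whenever }U_R(q)\ge\mu .
\end{equation}
For $R\ge b$ the option is never used, and $d_R=0$.

\subsection{The comparison principle}
Let $k:\mathbb R\to(0,1]$ be measurable. Consider a second DM with prior $\nu'(d\theta)\propto k(\theta)\nu(d\theta)$. She sees the same observations, pays a flow cost $C'_t$, and obtains $\mu+g(\Theta)$ from buying $B$, where $g(\Theta)$ is $\nu$-integrable. We mark her quantities with primes. The two probability measures are equivalent, and $\E$ always refers to the first DM. Set
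\[
K_t=\E[k(\Theta)\mid\F_t],\qquad M_t=\E[k(\Theta)g(\Theta)\mid\F_t],\qquad D_t=M_t-N_t .
\]

\begin{lemma}\label{lem:comp}
Assume that
\begin{enumerate}
\item $N_t$ lies between $0$ and $M_t$, for all $t$;
\item $e^{-\rho t}D_t+\rho\mu\int_0^te^{-\rho r}(1-K_r)\,dr$ is a submartingale;
\item $C_t\ge K_tC'_t$, for all $t$.
\end{enumerate}
Then, almost surely, $\Gamma_t\le K_t\Gamma'_t$ for all $t$. In particular, the first DM's decision time is at most the second DM's.
\end{lemma}

\begin{proof}
By Bayes' rule, $N'_t=M_t/K_t$ and
\[
K_t\Gamma'_t(\tau)=\E\Big[e^{-\rho(\tau-t)}M_\tau^+-\int_t^\tau e^{-\rho(r-t)}K_r(C'_r+\rho\mu)\,dr\,\Big|\,\F_t\Big]-M_t^+ .
\]
Condition i) gives $M^+-N^+=D^+$. Subtracting \eqref{eq:gain} and using iii), we obtain
\[
K_t\Gamma'_t(\tau)-\Gamma_t(\tau)\ge\E\Big[e^{-\rho(\tau-t)}D_\tau^++\rho\mu\int_t^\tau e^{-\rho(r-t)}(1-K_r)\,dr\,\Big|\,\F_t\Big]-D_t^+ .
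\]
On $\{D_t\le0\}$ the right side is non-negative, because $K\le1$. On $\{D_t>0\}$ we use $D_\tau^+\ge D_\tau$ and optional sampling for the class (D) submartingale in ii), and it is again non-negative. Taking essential suprema gives $\Gamma_t\le K_t\Gamma'_t$ for each $t$, and right-continuity gives it for all $t$ at once. Since $\Gamma\ge0$, the first DM's gain vanishes whenever the second DM's does.
\end{proof}

\section{The substitution law for general signals}\label{sec:law}

\subsection{Two values}
We use only the following properties of the nested problem.

\begin{assumption}\label{ass:U}
We have $\Theta\in\{l,h\}$ and $N_t=U(q_t)-\mu$, where
\begin{enumerate}
\item $U$ is continuous and convex, $U\ge m$, $U(0)<\mu$ and $U(1)=h$;
\item with $P=U-m$, the process $e^{-\rho t}P(q_t)$ is a supermartingale.
\end{enumerate}
\end{assumption}

The function $P$ is the value of the return option. Part ii) expresses that the DM could buy now, keep the option, and still see the information she would have waited for.

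\begin{proposition}\label{prop:ass}
Assumption \ref{ass:U} holds in Case 1, for every filtration. It also holds if $\Theta\in\{l,h\}$ and, given $\Theta$, the post-purchase signal $\widetilde Y$ is a L\'evy process that has a copy of the pre-purchase signal $Y$ as a component, possibly after independent noise is adjoined. This includes Case 2.
\end{proposition}

\begin{proof}
In Case 1, $U_R$ is affine, and $P(q_t)=(b-b_R)(1-q_t)$ is a non-negative martingale.

In the L\'evy case we may assume $R<\infty$. Exchanging at time $\tau$ yields $(1-e^{-\rho\tau})\Theta+e^{-\rho\tau}(\mu-R)$. Hence
\[
P(q)=\sup_\tau\E\big[e^{-\rho\tau}(\mu-R-\Theta)\big],
\]
with the supremum over stopping times of $\widetilde Y$. Each rule gives an affine function of $q$ with bounded coefficients. So $P$ is convex and Lipschitz, and independent noise does not change it. The rule $\tau=\infty$ gives $P\ge0$. Also $P(1)=0$ and $U(0)=\max(l,\mu-R)<\mu$.

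Fix $t$. One admissible rule waits until $t$, computes $q_t$ from the copy of $Y$, and applies a rule that is nearly optimal for the prior $q_t$ to the later increments of $\widetilde Y$. Given $\Theta$, these increments are independent of the past. Therefore $P(q)\ge\E[e^{-\rho t}P(q_t)]$, and the Markov property of $q$ gives ii). In Case 2, a copy of $Y$ is obtained by adding to $\widetilde Y$ an independent Brownian motion with variance rate $\sigma^2-\widetilde\sigma^2$.
\end{proof}

Under Assumption \ref{ass:U}, there is a unique $\hat q\in(0,\hat p]$ with $U(\hat q)=\mu$. It is the break-even belief of the reversible problem. Write $\tau_U(q)$ and $\tau_\infty(q)$ for the reversible and irreversible decision times from the prior $q$. Both are functions of the same observations.

\begin{theorem}[Substitution law]\label{thm:law}
Let Assumption \ref{ass:U} hold, and let $C(q)/q$ be non-increasing on $(0,1]$. For $q\in(0,1)$, define $q'$ by
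\[
\logit q'-\logit\hat p=\logit q-\logit\hat q .
\]
Then $\tau_U(q)\le\tau_\infty(q')$ almost surely, both when $\Theta=h$ and when $\Theta=l$.
\end{theorem}

\begin{proof}
Let $\kappa=\exp(\logit\hat q-\logit\hat p)\in(0,1]$. We apply Lemma \ref{lem:comp} with $k(h)=1$, $k(l)=\kappa$ and $g(\theta)=\theta-\mu$. The second DM is the irreversible one with prior $q'$, and
\[
K_t=q_t+\kappa(1-q_t),\qquad q'_t=q_t/K_t,\qquad M_t=aq_t-\kappa b(1-q_t).
\]

i) The line $q\mapsto aq-\kappa b(1-q)$ agrees with $U-\mu$ at $\hat q$ and at $1$. By convexity, $U-\mu$ lies below this line on $[\hat q,1]$ and above it on $[0,\hat q]$. Moreover, $U-\mu$ is non-negative on the first interval and non-positive on the second. So $N_t$ lies between $0$ and $M_t$.

ii) Since $1-K_t=(1-\kappa)(1-q_t)$, we have $D_t=b(1-K_t)-P(q_t)$. The process in condition ii) is therefore the sum of
\[
b\Big(e^{-\rho t}(1-K_t)+\rho\int_0^te^{-\rho r}(1-K_r)\,dr\Big),\qquad
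\rho l\int_0^te^{-\rho r}(1-K_r)\,dr,\qquad -e^{-\rho t}P(q_t).
\]
The first is a martingale, the second is non-decreasing, and the third is a submartingale.

iii) If $q_t>0$, then $q'_t\ge q_t$ gives $K_tC(q'_t)=q_tC(q'_t)/q'_t\le C(q_t)$. If $q_t=0$, then $K_tC(q_t')=\kappa C(0)\le C(0)$.
\end{proof}

\textit{Discussion:} The two DMs are equally undecided, in the sense that the same likelihood ratio brings each of them to her break-even point. The one who may return the product is never the last to choose. The signal may have jumps, and the exploration region need not be an interval. The cost condition holds for every non-negative concave $C$. It thus covers the constant, variance and standard deviation costs proposed in \cite{XZZ}.

\begin{remark}\normalfont
Suppose that the DM chooses adaptively among several sources, each with a cost satisfying the condition of Theorem \ref{thm:law}. Suppose also that Assumption \ref{ass:U} holds under every selection policy. The proof gives $\Gamma_0\le K_0\Gamma'_0$ policy by policy. So if the reversible DM strictly prefers to explore at $q$, then so does the irreversible DM at $q'$.
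\end{remark}

\subsection{Arbitrary priors under a Poisson signal}
In Case 1, no structure on the prior or on the earlier information is needed. Let $\nu_t$ be the posterior, and let $\tau_R(\nu)$ be the decision time.

\begin{theorem}\label{thm:poisson}
Consider Case 1 with any integrable prior and any filtration. Let $C_t=C(\nu_t)$, where $C$ is a non-negative concave function of the posterior with finite expected discounted cost. For $0<R<R'\le\infty$, let $k=g_R/g_{R'}$, with $k(\mu)=1$, and let $\nu'\propto k\nu$. Then $\tau_R(\nu)\le\tau_{R'}(\nu')$ almost surely.
\end{theorem}

\begin{proof}
We have $k(\theta)=1$ for $\theta\ge\mu-R$. For smaller $\theta$ we have $g_{R'}(\theta)\le g_R(\theta)<0$. So $k$ takes values in $(0,1]$. Apply Lemma \ref{lem:comp} with $g=g_{R'}$. Then $M=N$, and conditions i) and ii) are immediate. Since $k\le1$, we can write $\nu_t=K_t\nu'_t+(1-K_t)\nu''_t$ for a probability measure $\nu''_t$. Concavity and $C\ge0$ give iii).
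\end{proof}

\textit{Discussion:} The prior $\nu'$ differs from $\nu$ only by discounting the values below $\mu-R$. A cheaper return thus acts as optimism about the worst outcomes, combined with a higher cost of waiting.

\section{The Gaussian signal: general downstream decisions and sensitivity in the fee}\label{sec:gauss}

In this section $\Theta\in\{l,h\}$ and the first signal is $Y_t=\Theta t+\sigma W_t$. Put $s=(h-l)/\sigma$. Then $\logit q_t=\logit q_0+L_t$, where the log-likelihood ratio $L$ is a Brownian motion with volatility $s$. Its drift is $s^2/2$ if $\Theta=h$, and $-s^2/2$ if $\Theta=l$.

We allow any convex obstacle $G$, so that $\mu+N_t=G(q_t)$, subject to
\begin{equation}\label{eq:sand}
\max(\mu,m(q))\le G(q)\le\mu+aq .
\end{equation}
We call such obstacles \emph{admissible}. The lower bound is the irreversible obstacle $G_\infty$, and the upper bound is the payoff under full information. Return windows, duration-dependent fees, repeated exchanges and optional paid signals all lead to admissible obstacles, as long as the charges are non-negative, do not depend on the belief, and can be avoided by keeping the first choice. Assumption \ref{ass:U}\,ii) may fail for them.

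The exploration region $\cE_G=\{V>G\}$ is an open subset of $(0,1)$, and the first exit time $\tau_G(q)$ from it is optimal \cite{PS}. In Cases 1 and 2 we have $G=\max(\mu,U_R)$, and we write $\cE_R$, $\tau_R$ and $\hat q_R$. The \emph{width} of an interval $(q_1,q_2)$ is $\logit q_2-\logit q_1$, and its \emph{length} is $q_2-q_1$.

\begin{lemma}\label{lem:struct}
For an admissible $G$, every component $(q_1,q_2)$ of $\cE_G$ has $0<q_1<q_2<1$. In Cases 1 and 2, $\cE_R$ is a single interval $(\ql_R,\qu_R)$, and it contains $\hat q_R$.
\end{lemma}

\begin{proof}
Suppose that $q_1=0$. From $q<q_2$, the belief leaves the component in finite time with probability at most $q/q_2$. Hence $V(q)\le hq/q_2$, which contradicts $V\ge\mu$ for small $q$. The case $q_2=1$ is the same.

In Cases 1 and 2, both $e^{-\rho t}\mu$ and $e^{-\rho t}U_R(q_t)$ are supermartingales, by Proposition \ref{prop:ass}. On the closure of a component that does not contain $\hat q_R$, the obstacle equals one of $\mu$ and $U_R$. Exploring then gives no gain, which is a contradiction. Finally, the obstacle has a convex kink at $\hat q_R$. Exploring from there for a time $\varepsilon$ gains at least a multiple of $\sqrt\varepsilon$ and costs $O(\varepsilon)$. So $\hat q_R\in\cE_R$.
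\end{proof}

For $k_h,k_l\in(0,1]$, let $K(q)=k_hq+k_l(1-q)$ and $T(q)=k_hq/K(q)$. The map $T$ translates log-odds by $\log(k_h/k_l)$. We will need the inequality
\begin{equation}\label{eq:cost}
C(q)\ge K(q)\,C(T(q)).
\end{equation}
It holds for all $k_h,k_l$ if $C$ is concave, as in the proof of Theorem \ref{thm:poisson}. It holds for $k_h=1$ if $C(q)/q$ is non-increasing, as in the proof of Theorem \ref{thm:law}.

\begin{lemma}\label{lem:transfer}
Let $G_1,G_2$ be admissible, let $I=(q_1,q_2)$ be a component of $\cE_{G_1}$, and let $a_1\ge0$. Assume \eqref{eq:cost} and
\begin{equation}\label{eq:touch}
K(q)\big(G_2(T(q))-\mu\big)\le G_1(q)-\mu-a_1q\quad\text{on }[q_1,q_2],
\end{equation}
with equality at $q_1$ and $q_2$. Then $T(I)\subseteq\cE_{G_2}$, and $\tau_{G_1}(q)\le\tau_{G_2}(T(q))$ for $q\in I$.
\end{lemma}

\begin{proof}
Let $q\in I$, and let $\tau$ be the exit time from $I$. It is optimal for $G_1$, and $\E[e^{-\rho\tau}q_\tau]\le q$. Hence
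\[
G_1(q)-\mu-a_1q<\E\Big[e^{-\rho\tau}\big(G_1(q_\tau)-\mu-a_1q_\tau\big)-\int_0^\tau e^{-\rho t}\big(C(q_t)+\rho\mu\big)dt\Big].
\]
Put $q'_t=T(q_t)$. This is the posterior from the prior $T(q)$. By \eqref{eq:touch}, \eqref{eq:cost} and $K\le1$,
\[
K(q)\big(G_2(q'_0)-\mu\big)<\E\Big[e^{-\rho\tau}K(q_\tau)\big(G_2(q'_\tau)-\mu\big)-\int_0^\tau e^{-\rho t}K(q_t)\big(C(q'_t)+\rho\mu\big)dt\Big].
\]
The process $K(q_t)/K(q)$ is the density of the law under the prior $T(q)$. So $\tau$ is strictly better than stopping at once for $G_2$, and $T(q)\in\cE_{G_2}$. It follows that $q'_t\in\cE_{G_2}$ for as long as $q_t\in I$.
\end{proof}

\subsection{General downstream decisions}

\begin{theorem}\label{thm:down}
Let $C$ be concave and $G$ admissible. No component of $\cE_G$ is wider than $\cE_\infty$. For every prior $q$ there is a prior $q'$ such that $\tau_G(q)\le\tau_\infty(q')$ almost surely.
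\end{theorem}

\begin{proof}
Let $(q_1,q_2)$ be a component. By \eqref{eq:sand}, $G(0)=\mu$ and $G(1)=h$. The chords of $G-\mu$ over $[0,q_1]$ and $[q_2,1]$ therefore have the form
\[
\ell_1(q)=a_1q,\qquad\ell_2(q)=aq-b_2(1-q),\qquad\text{with }0\le a_1\le a,\quad0\le b_2\le b .
\]
If $a_1=a$ or $b_2=0$, then $G$ touches $\mu+aq$ at an interior point. In that case $G$ is affine and $\cE_G$ is empty. So $k_h=1-a_1/a$ and $k_l=b_2/b$ lie in $(0,1]$.

By convexity, $G-\mu\ge\max(\ell_1,\ell_2)$ on $[q_1,q_2]$, with equality at both ends. Moreover,
\[
\max(\ell_1(q),\ell_2(q))-a_1q=\big(k_haq-k_lb(1-q)\big)^+=K(q)\big(G_\infty(T(q))-\mu\big).
\]
Lemma \ref{lem:transfer} gives both claims for this component. For $q\notin\cE_G$ we have $\tau_G(q)=0$.
\end{proof}

\textit{Discussion:} Among all admissible continuations, a final choice produces the longest deliberation. The matching prior $q'$ now depends on the component that contains $q$.

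\subsection{Sensitivity in the exchange fee}

\begin{theorem}\label{thm:fee}
Consider Case 1 or Case 2, with $C(q)/q$ non-increasing. Let $0<R<R'\le\infty$.
\begin{enumerate}
\item There is $\delta\ge0$ such that $\logit(\cE_R)+\delta\subseteq\logit(\cE_{R'})$. Hence the width $w_R$ of $\cE_R$ is non-decreasing in $R$, and $\tau_R(q)\le\tau_{R'}(q')$ when $\logit q'=\logit q+\delta$.
\item Fix the same prior $q\in\cE_R\cap\cE_{R'}$ in both problems. The law of $\tau_R(q)$ given that $B$ is bought is stochastically smaller than the law of $\tau_{R'}(q)$ given that $B$ is bought.
\end{enumerate}
\end{theorem}

\begin{proof}
i) We apply Lemma \ref{lem:transfer} with $a_1=0$, $k_h=1$ and $k_l=\kappa$, so that $\delta=-\log\kappa$. In Case 1, the choice $\kappa=b_R/b_{R'}$ gives equality in \eqref{eq:touch} everywhere.

In Case 2, put $z=(1-q)/q$ and $f_R(z)=(U_R(q)-\mu)/q$. Let $\bar z<\hat z_R$ correspond to $\qu_R>\hat q_R$. The function $f_R$ is positive below $\hat z_R$ and negative above it. By \eqref{eq:UR},
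\[
f_R(z)=a-bz+d_Rz^\gamma\qquad\text{for }0\le z\le\hat z_R .
\]
After division by $q$, inequality \eqref{eq:touch} reads $f_{R'}(\kappa z)^+\le f_R(z)^+$.

Convexity and $U_R(0)<\mu$ give $f_R(\bar z)<a$. Thus $f_{R'}(\bar z)\le f_R(\bar z)<f_{R'}(0)$, and we can choose $\kappa\in(0,1]$ with $f_{R'}(\kappa\bar z)=f_R(\bar z)>0$. Let $z^*=\hat z_{R'}/\kappa$, so that $z^*>\bar z$. For $\bar z\le z\le\min(\hat z_R,z^*)$,
\[
f_R(z)-f_{R'}(\kappa z)=z\Big[(d_R-\kappa^\gamma d_{R'})z^{\gamma-1}-(1-\kappa)b\Big].
\]
The bracket vanishes at $\bar z$. This forces $d_R\ge\kappa^\gamma d_{R'}$, so the bracket is non-negative for $z\ge\bar z$.

If $\hat z_R<z^*$, we would get $0=f_R(\hat z_R)\ge f_{R'}(\kappa\hat z_R)>0$. Hence $z^*\le\hat z_R$. Since $f_{R'}(\kappa z)\le0$ for $z\ge z^*$, inequality \eqref{eq:touch} holds for all $z\ge\bar z$. It is an equality at $\qu_R$ by the choice of $\kappa$. It is an equality at $\ql_R$ because both sides vanish there.

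ii) The value is larger under $R$ than under $R'$, and $\{V=\mu\}=[0,\ql]$ in each problem. So $\ql_R\le\ql_{R'}$. Let $r=\logit q-\logit\ql_R$, and define $r'$ in the same way for $R'$. By i),
\[
0<r'\le r<w_R\le w_{R'} .
\]
Condition a Brownian motion with volatility $s$ and drift $\pm s^2/2$ to reach a level $w$ before $0$. For either sign, Doob's transform gives, until $w$ is reached, the diffusion
\[
dX_t=\tfrac{s^2}{2}\coth(X_t/2)\,dt+s\,dW_t .
\]
These dynamics do not depend on $w$. The two conditional laws are therefore those of the passage times of $X$ from $r$ to $w_R$ and from $r'$ to $w_{R'}$. By the strong Markov property, the second passage contains a copy of the first.
\end{proof}

\subsection{Length of the exploration region and limits of the law}
The next result proves the monotonicity seen in the numerical experiment of \cite{XZZ}, which has a constant cost and $\mu=(h+l)/2$.

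\begin{corollary}\label{cor:length}
In Cases 1 and 2, let $C$ be constant and $\mu\le(h+l)/2$. Then $\qu_R-\ql_R$ is non-decreasing in $R$.
\end{corollary}

Neither the restriction on $\mu$ nor the earlier restriction on $C$ can be dropped.

\begin{proposition}\label{prop:limits}
Consider Case 1.
\begin{enumerate}
\item Let $C$ be constant, and let $(l,\mu,h)=(1,10,11)$, $\rho=1$, $\lambda=7$ and $R=1$. For all large $\sigma$, the interval $\cE_R$ is longer than $\cE_\infty$ and disjoint from it.
\item Suppose that $C(q)/q$ is not non-increasing. Then there are parameter values such that, for every $q\in\cE_R$, every prior $q'$ and each value $\theta$,
\[
\Pp[\tau_R(q)>t\mid\Theta=\theta]>\Pp[\tau_\infty(q')>t\mid\Theta=\theta]\qquad\text{for all large }t .
\]
\end{enumerate}
\end{proposition}

Both proofs are in the Electronic Companion. By ii), the cost condition in Theorem \ref{thm:law} is necessary and sufficient for the law to hold for all parameter values.

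\section{General priors in the undiscounted model}\label{sec:normal}

Theorem \ref{thm:poisson} changes the shape of the prior. For instance, it takes a normal prior out of the normal family. We now compare DMs with the same prior, in the undiscounted model with a constant cost $c>0$. The value is revealed after the purchase, so the net payoff from buying is
\[
g_{R,\mu}(\theta)=\max(\theta-\mu,-R).
\]
This is the limit of \eqref{eq:gR} as $\rho\downarrow0$. In this section $\mu$ may be any real number. For $R=\infty$ and a normal prior, this is the model of \cite{Cher,FSS}, whose boundaries have no known closed form.

After rescaling time, the signal is $Y_t=\Theta t+W_t$. We assume that $\int e^{y\theta}\nu(d\theta)<\infty$ for all real $y$. At the point $\zeta=(t,y)$, the posterior is $\nu_\zeta(d\theta)\propto e^{\theta y-\theta^2t/2}\nu(d\theta)$. Under $\Pp_\zeta$ we have $\Theta\sim\nu_\zeta$ and $Y_r=y+\Theta(r-t)+W_{r-t}$ for $r\ge t$. With $g=g_{R,\mu}$, set
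\[
N(\zeta)=\int g\,d\nu_\zeta,\qquad V(\zeta)=\sup_{\tau\ge t}\E_\zeta\big[N(\tau,Y_\tau)^+-c(\tau-t)\big].
\]
The DM rejects on $\cS_A=\{V=0\}$ and buys on $\cS_B=\{V=N>0\}$. At time $t$ she explores on
\[
\cE_{R,\mu}(t)=\{y:\ V(t,y)>0\text{ and }V(t,y)>N(t,y)\}.
\]

\begin{lemma}\label{lem:mono}
The set $\cS_A\cup\cS_B$ is closed. Its first entry time is optimal and has finite mean. As functions of $y$, $N$ and $V$ are non-decreasing and $V-N$ is non-increasing.
\end{lemma}

\begin{proof}
The supremum may be restricted to bounded rules based on the increments of $Y$. Each such rule, with its final choice, has a payoff $\int\psi\,d\nu_\zeta$ with $\psi$ of linear growth, and this is continuous in $\zeta$. So $V$ is lower semicontinuous, and $\{V=N^+\}$ is closed. The process $N(r,Y_r)$ is a continuous martingale bounded in $L^2$, and $c>0$. The standard theory \cite{EK,PS} gives the optimality of the first entry time $\tau$, and $c\,\E_\zeta[\tau-t]\le\E_\zeta|g(\Theta)|$.

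The posteriors increase with $y$ in the likelihood ratio order, so $N$ is non-decreasing. In its own filtration, $Y$ solves $dY_r=\E_{(r,Y_r)}[\Theta]\,dr+dZ_r$, where $Z$ is a Brownian motion and the drift is locally Lipschitz in $y$. Solutions driven by the same $Z$ stay ordered and generate the filtration of $Z$. Hence $V$ is non-decreasing. By optional sampling,
\[
V(\zeta)-N(\zeta)=\sup_\tau\E_\zeta\big[\max(-N(\tau,Y_\tau),0)-c(\tau-t)\big],
\]
which is non-increasing in $y$ for the same reason.
\end{proof}

Thus, at each time, $\cS_A$ is a lower set in $y$, $\cS_B$ is an upper set, and $\cE_{R,\mu}(t)$ is an open interval. Let $\mathsf B$ be the event that the optimal rule buys, and let $\mathsf A$ be its complement.

\subsection{The meeting argument}

\begin{lemma}\label{lem:meet}
Let $y_0\le y_1$ belong to $\cE_{R,\mu}(t)$, and put $\zeta_i=(t,y_i)$. For every non-decreasing $\varphi$ of at most linear growth,
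\[
\E_{\zeta_0}[\varphi(\Theta)\mid\mathsf B]\ \ge\ \E_{\zeta_1}[\varphi(\Theta)\mid\mathsf A].
\]
\end{lemma}

\begin{proof}
Both events have positive probability, because $V(\zeta_0)>0$ and $V(\zeta_1)>N(\zeta_1)$. For any two points, let
\[
F(\zeta,\zeta')=\E_\zeta[\varphi(\Theta)1_{\mathsf B}]\,\Pp_{\zeta'}[\mathsf A]-\Pp_\zeta[\mathsf B]\,\E_{\zeta'}[\varphi(\Theta)1_{\mathsf A}].
\]
We must show that $F(\zeta_0,\zeta_1)\ge0$.

First, $F(\zeta,\zeta)=\operatorname{Cov}_\zeta(\varphi(\Theta),1_{\mathsf B})\ge0$. To see this, fix the noise $W$ and raise $\theta$, which raises the whole path of $Y$. Suppose that the lower path first stops in $\cS_B$. The higher path is in $\cS_B$ at that time, and it cannot have visited $\cS_A$ earlier. So $\Pp_\zeta[\mathsf B\mid\Theta=\theta]$ is non-decreasing in $\theta$. Two non-decreasing functions of $\Theta$ have non-negative covariance.

Next, take independent pairs $(\Theta^0,Y^0)$ and $(\Theta^1,Y^1)$ with laws $\Pp_{\zeta_0}$ and $\Pp_{\zeta_1}$. Let $S$ be the first time at which the two paths meet or one of them enters $\cS_A\cup\cS_B$. Then $S<\infty$ and $Y^0_S\le Y^1_S$. Put $\zeta^i_S=(S,Y^i_S)$. Given both paths up to $S$, the two continuations are independent, with laws $\Pp_{\zeta^0_S}$ and $\Pp_{\zeta^1_S}$. Therefore
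\[
F(\zeta_0,\zeta_1)=\E\big[(\varphi(\Theta^0)-\varphi(\Theta^1))1_{\mathsf B^0}1_{\mathsf A^1}\big]=\E\big[F(\zeta^0_S,\zeta^1_S)\big].
\]
There are three possibilities at time $S$. If either point is in $\cS_A$, then the lower one is, so $\Pp_{\zeta^0_S}[\mathsf B]=0$ and $F=0$. If either point is in $\cS_B$, then the upper one is, so $\Pp_{\zeta^1_S}[\mathsf A]=0$ and $F=0$. Otherwise the two points coincide, and $F\ge0$.
\end{proof}

\begin{theorem}\label{thm:price}
Let $\nu$ be any prior with all exponential moments, and let $0<R<R'\le\infty$. For every $t\ge0$ and every $[y_0,y_1]\subset\cE_{R,\mu}(t)$, there is $\delta\ge0$ such that $[y_0,y_1]\subset\cE_{R',\mu-\delta}(t)$.
\end{theorem}

\begin{proof}
For $\delta\ge0$, let $\varphi_\delta=g_{R',\mu-\delta}-g_{R,\mu}$. Its derivative is $1_{\{\theta>\mu-\delta-R'\}}-1_{\{\theta>\mu-R\}}\ge0$. Also $\varphi_0\le0$, and $\varphi_\delta$ increases continuously to $+\infty$ as $\delta\uparrow\infty$. Let $\tau$, $\mathsf A$ and $\mathsf B$ refer to the optimal rule for $(R,\mu)$. Choose $\delta$ such that $\E_{\zeta_0}[\varphi_\delta(\Theta)\mid\mathsf B]=0$. By Lemma \ref{lem:meet}, $\E_{\zeta_1}[\varphi_\delta(\Theta)\mid\mathsf A]\le0$.

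Mark the problem $(R',\mu-\delta)$ with primes, and use in it the same rule and the same final choice. Then
\begin{align*}
V'(\zeta_0)&\ge\E_{\zeta_0}\big[(g+\varphi_\delta)(\Theta)1_{\mathsf B}-c(\tau-t)\big]=V(\zeta_0)>0,\\
V'(\zeta_1)-N'(\zeta_1)&\ge\E_{\zeta_1}\big[-(g+\varphi_\delta)(\Theta)1_{\mathsf A}-c(\tau-t)\big]\ge V(\zeta_1)-N(\zeta_1)>0 .
\end{align*}
By Lemma \ref{lem:mono}, $V'>0$ and $V'>N'$ at time $t$ on all of $[y_0,y_1]$.
\end{proof}

\textit{Discussion:} For $R'=\infty$, lowering $\mu$ by $\delta$ amounts to cutting the price of $B$ by $\delta$. So a range of evidence that leaves the DM undecided under a return option would also leave her undecided under some price cut. The cut may depend on the time and on the range.

\subsection{Normal priors}
Let the prior be normal with mean $\mu+x$ and a fixed variance $v_0>0$. The posterior variance is $v_t=v_0/(1+v_0t)$. The posterior mean is $\mu+x+X_t$, where $X$ is a continuous centered Gaussian process whose law does not depend on $x$ or $\mu$.

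The DM explores at time $t$ exactly when $x+X_t$ lies in an interval $J_R(t)$, which does not depend on $x$ or $\mu$ either. Let $\tau_R(x)$ be her decision time, with $\Theta$ drawn from her prior. It is known that $J_\infty(t)=(-\beta(t),\beta(t))$, where $\beta$ is finite, positive and non-increasing \cite{FSS}.

\begin{theorem}\label{thm:normal}
In the undiscounted model with a normal prior, the following hold.
\begin{enumerate}
\item For every $t\ge0$, the length of $J_R(t)$ is non-decreasing in $R\in(0,\infty]$.
\item Let $\xi$ be independent of $X$, with a symmetric unimodal law centered at $0$ (the case $\xi\equiv0$ is allowed). For every $R>0$, $x_0\in\mathbb R$ and $t\ge0$,
\[
\Pp[\tau_R(x_0+\xi)>t]\le\Pp[\tau_\infty(\xi)>t].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
i) At time $t$, the posterior mean is an increasing affine function of $y$. It maps $\cE_{R,\mu}(t)$ onto $\mu+J_R(t)$, and $\cE_{R',\mu-\delta}(t)$ onto $\mu-\delta+J_{R'}(t)$. By Theorem \ref{thm:price}, every compact subinterval of $J_R(t)$ lies in a translate of $J_{R'}(t)$.

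ii) A symmetric unimodal law is a mixture of uniform laws on intervals $[-u,u]$, $u\ge0$. So we may assume that $\xi$ is uniform. For every finite $\mathcal T\subset[0,t]$, the vector $Z=(\xi+X_r)_{r\in\mathcal T}$ then has a symmetric log-concave law. Anderson's inequality \cite{And,Bor} states that
\begin{equation}\label{eq:and}
\Pp[Z\in\mathcal K+y]\le\Pp[Z\in\mathcal K]
\end{equation}
for every symmetric closed convex set $\mathcal K$ and every vector $y$.

For $\varepsilon>0$, let $J^\varepsilon(r)=\{e:[e-\varepsilon,e+\varepsilon]\subset J_R(r)\}$, and let $\Omega_\varepsilon$ be the event that $x_0+\xi+X_r\in J^\varepsilon(r)$ for all $r\le t$. The exploration region is open, and the graph of a path over $[0,t]$ is compact. So $\Omega_\varepsilon$ increases to $\{\tau_R(x_0+\xi)>t\}$ as $\varepsilon\downarrow0$.

By i), $J^\varepsilon(r)$ is empty or lies in a translate of $\{e:|e|\le\beta(r)-\varepsilon\}$. Hence \eqref{eq:and} gives
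\[
\Pp[\Omega_\varepsilon]\le\Pp\big[\,|\xi+X_r|\le\beta(r)-\varepsilon\text{ for all }r\in\mathcal T\big].
\]
Let $\mathcal T$ increase to a countable dense subset of $[0,t]$ that contains $t$. Approach each $r<t$ from the right, and use that $X$ is continuous and $\beta$ is non-increasing. On the limiting event we get $|\xi+X_r|\le\beta(r)-\varepsilon$ for all $r\le t$, so that $\tau_\infty(\xi)>t$. Thus $\Pp[\Omega_\varepsilon]\le\Pp[\tau_\infty(\xi)>t]$, and we let $\varepsilon\downarrow0$.
\end{proof}

\textit{Discussion:} With $x_0=0$, part ii) compares one population of DMs under two policies. If their initial assessments are symmetric and unimodal around indifference, a return option lowers, weakly, the expected share still undecided at every date. With $\xi\equiv0$, it says that no reversible DM is slower, in distribution, than an irreversible DM who starts out indifferent.

\section{Conclusions and future research directions}\label{sec:concl}
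A return option moves the exploration region and also shrinks it. The move explains why comparisons at a fixed prior can go either way. The shrinking is the general effect. With two values, it holds path by path for every L\'evy signal that stays freely available after the purchase, under a sharp condition on the cost.

Three questions are left open. First, our results for general priors assume that the value is eventually revealed at once, and we do not treat general priors with both discounting and gradual learning after the purchase. Second, for normal priors we order the band widths across all fees, but we order decision times only against the irreversible problem. Third, with several unknown products there is no single break-even belief, and we do not know what should take its place.

\appendix
\section*{Electronic Companion}
\renewcommand{\theequation}{EC.\arabic{equation}}
\setcounter{equation}{0}

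In Case 1, the obstacle is $\mu+(aq-b_R(1-q))^+$. This includes the irreversible problem, with $b_\infty=b$. On $(\ql,\qu)=\cE_R$, the value function is $\mathcal C^2$ and fits the obstacle smoothly at both ends (see \cite[Section 3]{XZZ} and \cite{PS}). Thus
\begin{equation}\label{eq:ode}
V''(q)=\frac{2(\rho V(q)+C(q))}{s^2q^2(1-q)^2},\qquad V'(\ql)=0,\qquad V'(\qu)=a+b_R .
\end{equation}
In particular, $V$ is increasing on $(\ql,\qu)$.

\begin{proof}[Proof of Corollary \ref{cor:length}]
We first show that $\ql_\infty+\qu_\infty\le1$. In the irreversible problem, integration by parts gives $\int V''dq=a+b$ and $\int qV''dq=b$, with integrals over $\cE_\infty$. Hence
\[
\int_{\ql_\infty}^{\qu_\infty}\big(q-\tfrac12\big)V''(q)\,dq=\frac{b-a}2\le0 .
\]
Suppose that $\ql_\infty+\qu_\infty>1$. For each $q<1/2$ in $\cE_\infty$, the point $1-q$ is also in $\cE_\infty$, and $V''(1-q)\ge V''(q)$ by \eqref{eq:ode}. An interval of points above $1/2$ is left unpaired. The integral is then positive, which is a contradiction.

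Now let $R<R'$. By Theorem \ref{thm:fee} and its proof, both ends of the exploration interval are non-decreasing in the fee. So the midpoint of $\logit(\cE_{R'})$ is at most that of $\logit(\cE_\infty)$, which is at most $0$. Since $w_R\le w_{R'}$ and $\qu_R\le\qu_{R'}$, the interval $\logit(\cE_R)$ lies in a translate of $\logit(\cE_{R'})$ to the left. The length of a belief interval is the mass of its log-odds image under the logistic density, which is even and unimodal. Moving an interval with non-positive midpoint to the left does not increase this mass.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limits}]
Fix all parameters except $\sigma$, and let $s\downarrow0$. Write $\hat q=\hat q_R=b_R/(a+b_R)$. Integrating \eqref{eq:ode} gives
\[
\frac{a}{1-\hat q}=\frac2{s^2}\int_{\ql}^{\qu}\frac{\rho V(q)+C(q)}{q^2(1-q)^2}\,dq .
\]
The integrand is at least $16\rho\mu$, so $\qu-\ql=O(s^2)$. The interval therefore shrinks to $\hat q$. On it, $V$ lies between $\mu$ and the obstacle at $\qu$, so $V\to\mu$ uniformly. It follows that
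\begin{equation}\label{eq:asym}
\qu_R-\ql_R\sim\frac{s^2a\,\hat q^2(1-\hat q)}{2(\rho\mu+C(\hat q))},\qquad
w_R\sim\frac{s^2a\,\hat q}{2(\rho\mu+C(\hat q))}.
\end{equation}
The same formulas hold for $R=\infty$, with $\hat p$ in place of $\hat q$.

i) Here $a=1$, $b=9$ and $b_R=2$, so $\hat q=2/3$ and $\hat p=9/10$. The two intervals shrink to these distinct points. By \eqref{eq:asym}, the ratio of their lengths tends to $(4/27)/(81/1000)>1$.

ii) By continuity, there are $0<q_1<q_2<1$ with $C(q_1)/q_1<C(q_2)/q_2$. Choose $l,\mu,h$ with $\hat p=q_2$. Choose $\rho$ so small that
\[
\frac{\rho\mu+C(q_1)}{q_1}<\frac{\rho\mu+C(q_2)}{q_2}.
\]
As $\lambda$ and $R$ vary, $b_R$ takes every value in $(0,b)$, so we can arrange that $\hat q_R=q_1$. By \eqref{eq:asym}, $w_R>w_\infty$ for large $\sigma$.

Given $\Theta$, the log-odds process is a Brownian motion with volatility $s$ and drift $\pm s^2/2$. From any interior point of an interval of width $w$, its exit time $\tau$ satisfies
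\[
\lim_{t\to\infty}\frac1t\log\Pp[\tau>t\mid\Theta=\theta]=-s^2\Big(\frac18+\frac{\pi^2}{2w^2}\Big).
\]
The right side is strictly increasing in $w$, which proves the claim for $q'\in\cE_\infty$. For any other $q'$, we have $\tau_\infty(q')=0$.
\end{proof}

\end{document}
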